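# Statistical inference for Ornstein–Uhlenbeck diffusion with Markovian switching faster than sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ergodic Ornstein–Uhlenbeck process with $N$ Markovian regimes, observed together with its regime at $n$ times with stepsize $h$, when the number $\rho$ of switches per sampling interval diverges. The sampled regimes are then nearly independent, but the joint sample still carries information about the generator of the chain. We show that, for almost every parameter value, the optimal relative error in estimating the generator is of order $1/(\sqrt n\,\kappa)$, where $\kappa$ is the $N$-th largest of the numbers $\rho^{-a-b}h^{b/2}$, $a,b=0,1,\dots$. A conditional least-squares estimator attains this rate with all drift and diffusion parameters unknown.

*2020 Mathematics Subject Classification.* Primary 62M05, 62C20; Secondary 60J27, 60J60.

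*Keywords.* Averaging, conditional least squares, diffusion process, Markovian switching, minimax rate.

## 1. Introduction

This paper asks how fast the regime of a switching diffusion may change before its transition rates can no longer be estimated from discrete observations. The question is relevant, for example, in movement ecology. There the position of an animal is often modeled by an Ornstein–Uhlenbeck (OU) process whose coefficients depend on a recorded behavioral state [1], and the recording device need not be faster than the changes of behavior.

Cheng and Masuda [7] considered the ergodic model
$$dX_t=b(X_t,Z_t,\alpha_{Z_t})\,dt+\sigma(X_t,Z_t,\gamma_{Z_t})\,dw_t ,$$
with the diffusion $X$ and the finite Markov chain $Z$ both observed at times $t_j=jh$, where $nh\to\infty$ and $nh^2\to0$. They proved asymptotic normality of a Gaussian quasi-likelihood estimator of $(\alpha,\gamma)$, and estimated the generator consistently by counting transitions in the sampled chain. Cheng has since treated Lévy noise with state-dependent rates [4], nonparametric estimation [5], and local asymptotic normality with observed or hidden regimes [6].

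In all these works the generator is fixed, and it is recovered in a limit in which switches within a sampling interval are rare. For rates that do not depend on the position, the score in [6, Theorem 3.1] shows that $X$ then adds nothing, to first order, to the information on the generator contained in the sampled regimes.

We consider the opposite limit for the OU example of [7]:
$$dX_t=-\beta_{Z_t}X_t\,dt+\sigma_{Z_t}\,dw_t,\qquad Z\text{ has generator }\lambda_nQ,\qquad \rho:=\lambda_nh\to\infty. \tag{1}$$
Counting transitions fails here, since it never returns a rate above $1/h$. In fact, once $\rho/\log n\to\infty$, the sampled regimes reveal only their stationary distribution. Moreover, $X$ is close to an OU process with averaged coefficients. Nevertheless, the two samples together determine $Q$ for $\rho$ up to a power of $n$.

We prove that the optimal rate for $Q$ is
$$\frac1{\sqrt n\,\kappa_n},\qquad \kappa_n:=\text{the $N$-th largest term of }\big(\rho^{-a-b}h^{b/2}\big)_{a,b\ge0}, \tag{2}$$
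where $N$ is the number of regimes and terms are counted with multiplicity. The lower bound holds at every interior parameter value, even if $\beta$ and $\sigma$ are known. The upper bound holds outside a closed null set, with $\beta$ and $\sigma$ unknown. For two regimes, consistent estimation is possible exactly when $\rho=o(\sqrt n)$. For more regimes, the answer depends on a competition between the diffusion coefficient, represented by $a$ in (2), and the drift, represented by $b$.

Rapid switching has been widely studied from the probabilistic side; see [12, 16]. Inference for multiscale diffusions, as in [14], mainly targets the coefficients of the limiting equation. Closer to our question is the analysis of ion channels, where rates above the recording bandwidth are inferred from the non-Gaussian shape of a filtered two-state signal [8, 10]. We are not aware of an earlier determination of the optimal rate, or of the threshold for consistency, for the generator of a rapidly switching diffusion.

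Several of our tools are classical. The estimator is of the type introduced in [13], and the expansion in Section 5.1 is Bloch's perturbation recursion [3]. Recovering a generator from linear relations with spectral data of the transition operator is in the spirit of [9]. Lower bounds by matching moments are familiar for Gaussian mixtures [11, 15]. For estimation of a fixed generator from the sampled chain alone, see [2].

The rest of the paper has four sections. Section 2 gives the model and assumptions. Section 3 introduces the estimator and states its rate, and Section 4 shows that this rate is optimal. Section 5 contains the proofs.

## 2. Model setup

The ingredients of (1) are as follows.

- $Z$ is a continuous-time Markov chain on $S=\{1,\dots,N\}$, $N\ge2$, independent of the Wiener process $w$. The row vector $\pi$ is its stationary distribution, and $\mathbf 1$ is the column vector of ones.
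- With $s_i=\sigma_i^2$, the parameter is $\theta=(Q,s,\beta)$. We put $\Sigma=\operatorname{diag}(s)$ and $B=\operatorname{diag}(\beta)$.
- The parameter space $\Theta$ is a compact convex set with nonempty interior in the linear space $\{Q:Q\mathbf 1=0\}\times\mathbb R^{2N}$. On $\Theta$, all $s_i$, $\beta_i$ and $q_{ik}$, $i\ne k$, are positive.
- The sequence $\lambda_n$ is given. It fixes only the order of magnitude of the rates, since $Q$ is not normalized. An error in $Q$ is a relative error in the generator $\lambda_nQ$.

We observe $(X_{t_j},Z_{t_j})_{j=0}^n$, where $t_j=jh$ and $h=h_n$. The symbol $|\cdot|$ denotes the Euclidean norm of the entries of a vector or matrix.

**Assumption 2.1.** The process $(X,Z)$ is stationary, $0<h\le1$, $nh\to\infty$, and $\rho=\lambda_nh\to\infty$.

This covers both high-frequency sampling and a fixed stepsize. For $\nu=(a,b)\in\mathbb N_0^2$, write $|\nu|=a+b$, and let $e_1=(1,0)$ and $e_2=(0,1)$. Put
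$$\varepsilon=\frac1\rho,\qquad \eta=\frac{\sqrt h}{\rho},\qquad \omega_\nu=\varepsilon^a\eta^b .$$
We take $n$ so large that $\varepsilon<1$. Order $\mathbb N_0^2$ by decreasing $\omega_\nu$, breaking ties by increasing $b$, and let $\mathcal D_n$ consist of the first $N$ indices. Then
$$\kappa_n=\min_{\nu\in\mathcal D_n}\omega_\nu,\qquad \varepsilon^{N-1}\le\kappa_n\le\varepsilon. \tag{3}$$

Call an $N$-element set $\mathcal D\subset\mathbb N_0^2$ *admissible* if, together with any $\nu$, it contains those of $\nu-e_1$, $\nu-e_2$ and $\nu+e_1-e_2$ that lie in $\mathbb N_0^2$. Since $\eta\le\varepsilon<1$, the set $\mathcal D_n$ is admissible. Every admissible set contains $0$ and $e_1$, and its elements satisfy $|\nu|\le N-1$. The only one without $e_2$ is $\{0,e_1,\dots,(N-1)e_1\}$.

For $z=(z_1,z_2)$ near zero, let $\psi(z)$ be the eigenvalue of $Q+z_1\Sigma+z_2B$ with $\psi(0)=0$. Let $r(z)$ and $l(z)$ be the right and left eigenvectors normalized by $\pi r(z)=l(z)\mathbf 1=1$. Denote the Taylor coefficients by $\psi_\nu,r_\nu,l_\nu$, and set them equal to zero when $\nu\notin\mathbb N_0^2$. Thus $r_0=\mathbf 1$, $l_0=\pi$, and
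$$
\begin{aligned}
Qr_\nu+\Sigma r_{\nu-e_1}+Br_{\nu-e_2}&=\textstyle\sum_\mu\psi_\mu r_{\nu-\mu},\\
l_\nu Q+l_{\nu-e_1}\Sigma+l_{\nu-e_2}B&=\textstyle\sum_\mu\psi_\mu l_{\nu-\mu},\\
\pi\Sigma r_\nu+\pi Br_{\nu+e_1-e_2}&=\psi_{\nu+e_1}.
\end{aligned}\tag{4}
$$

**Definition 2.2.** We call $\theta$ *regular* if the following conditions hold.

1. The vectors $r_0,r_{e_1},\dots,r_{(N-1)e_1}$ are linearly independent.
2. For every admissible $\mathcal D$ containing $e_2$, the linear system
$$
\begin{aligned}
\dot Qr_\nu+\dot\Sigma r_{\nu-e_1}+\dot Br_{\nu-e_2}&=0,\\
l_\nu\dot Q+l_{\nu-e_1}\dot\Sigma+l_{\nu-e_2}\dot B&=0,\\
\pi\dot\Sigma r_\nu+\pi\dot Br_{\nu+e_1-e_2}&=0,
\end{aligned}\qquad\nu\in\mathcal D, \tag{5}
$$
in a matrix $\dot Q$ and diagonal matrices $\dot\Sigma,\dot B$ has only the zero solution.

These are finitely many rank conditions, and they do not involve $n$.

## 3. Conditional least-squares inference

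Let $U_j=h^{-1/2}(X_{t_j}-X_{t_{j-1}})$ and
$$G_{p,k}(x,i;\theta)=\mathbb E_\theta\big[U_1^p\,I_{\{Z_h=k\}}\,\big|\,X_0=x,\ Z_0=i\big].$$
This is a polynomial in $x$ whose coefficients are computed exactly from a matrix exponential; see (7) and (8). Define
$$\mathbb H_n(\theta)=\sum_{j=1}^n\sum_{p=0}^{2N}\sum_{k\in S}\Big(U_j^pI_{\{Z_{t_j}=k\}}-G_{p,k}(X_{t_{j-1}},Z_{t_{j-1}};\theta)\Big)^2,$$
and let $\hat\theta_n=(\hat Q_n,\hat s_n,\hat\beta_n)$ be a measurable minimizer of $\mathbb H_n$ over $\Theta$.

**Theorem 3.1.** *Under Assumption 2.1,*
$$\sqrt n\,\kappa_n\big(|\hat Q_n-Q|+|\hat s_n-s|\big)+\sqrt n\,\min(\kappa_n,\eta)\,|\hat\beta_n-\beta|=O_p(1)$$
*under $\mathbb P_\theta$, uniformly over any compact set of regular points $\theta\in\Theta$.*

**Proposition 3.2.** *For every $N\ge2$, the nonregular points form a closed subset of $\Theta$ of Lebesgue measure zero. For $N=2$, a point is regular if and only if $\sigma_1\ne\sigma_2$.*

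### 3.1. An example: two regimes

Let $N=2$ and $q=q_{12}+q_{21}$. Then $\kappa_n=1/\rho$, and (4) gives
$$r_{e_1}=\frac{s-(\pi s)\mathbf 1}{q},\qquad \psi_{2e_1}=\frac{\pi_1\pi_2(s_1-s_2)^2}{q}. \tag{6}$$
If $s_1\ne s_2$, it follows that
$$q=\frac{\psi_{2e_1}}{\pi_1\pi_2\,(r_{e_1,1}-r_{e_1,2})^2},\qquad q_{12}=q\pi_2,\qquad q_{21}=q\pi_1 .$$

This indicates where the information lies when $h$ is small. The quantity $r_{e_1}/\rho$ measures how the variance of an increment depends on the regime at its start, and $\psi_{2e_1}/\rho$ measures the excess kurtosis of the increment. Each confounds the speed $q$ with the contrast $s_1-s_2$, but together they separate the two. Both effects exceed the sampling noise when $\rho=o(\sqrt n)$.

## 4. Optimal estimation of generator $Q$

Put $\varphi_n=\min\{1,(\sqrt n\,\kappa_n)^{-1}\}$. The next result does not require regularity.

**Theorem 4.1.** *Suppose Assumption 2.1, and let $\theta=(Q,s,\beta)$ be an interior point of $\Theta$. For every sufficiently small $c_1>0$,*
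$$\liminf_{n\to\infty}\ \inf_{\tilde Q_n}\ \sup_{|Q'-Q|\le2c_1\varphi_n}\mathbb P_{(Q',s,\beta)}\big(|\tilde Q_n-Q'|\ge c_1\varphi_n\big)\ge\frac13,$$
*where the infimum is over all estimators based on $(X_{t_j},Z_{t_j})_{j=0}^n$ and the supremum is over generators $Q'$.*

Theorems 3.1 and 4.1 immediately give the following.

**Corollary 4.2.** *Suppose Assumption 2.1, and let $\mathcal K\subset\Theta$ be a closed ball of regular points. An estimator of $Q$ that is uniformly consistent on $\mathcal K$ exists if and only if $\sqrt n\,\kappa_n\to\infty$. In that case the minimax rate on $\mathcal K$ is $(\sqrt n\,\kappa_n)^{-1}$, whether or not $s$ and $\beta$ are known.*

The table lists some special cases. In its last row, $d$ is the least integer with $(d+1)(d+2)/2\ge N$, so that $d\sim\sqrt{2N}$.

| Case | Optimal rate | Condition for consistency |
|---|---|---|
| $N=2$ | $\rho/\sqrt n$ | $\rho=o(n^{1/2})$ |
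| $N=3$ | $\min\{\rho^2,\rho/\sqrt h\}/\sqrt n$ | $\rho=o(\max\{n^{1/4},\sqrt{nh}\})$ |
| $N=4$ | $\operatorname{median}\{\rho^2,\rho/\sqrt h,\rho^3\}/\sqrt n$ | $\rho=o(\operatorname{median}\{n^{1/4},\sqrt{nh},n^{1/6}\})$ |
| $h\le\rho^{-2(N-2)}$ | $\rho^{N-1}/\sqrt n$ | $\rho=o(n^{1/(2N-2)})$ |
| $h$ fixed | $\rho^{d}/\sqrt n$ | $\rho=o(n^{1/(2d)})$ |

Without the positions, no polynomial growth of $\rho$ can be tolerated.

**Proposition 4.3.** *Suppose Assumption 2.1 and $\rho/\log n\to\infty$. If two points of $\Theta$ have the same $\pi$, then the total variation distance between the corresponding laws of $(Z_{t_j})_{j=0}^n$ tends to zero.*

**Remark 4.4.** We do not determine the exact rate at nonregular points. These include models with a common $\sigma_i$ and, for $N\ge3$, models with a common $\beta_i$. When $h\le\rho^{-2(N-2)}$, however, the proof of Theorem 3.1 uses only the first condition of Definition 2.2. Optimality is claimed only for $Q$.

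## 5. Proofs

### 5.1. Preliminary lemmas

Throughout, $n$ is large and $\kappa=\kappa_n$. The positive constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, are independent of $n$ and uniform over the parameter sets under consideration.

Let $\tilde Z_t=Z_{ht}$, which has generator $\rho Q$, and write $\mathbb E_i$ for expectation given $\tilde Z_0=i$. For $0\le t\le1$, put
$$V_t=\int_0^ts_{\tilde Z_u}\exp\Big(-2h\int_u^t\beta_{\tilde Z_{u'}}du'\Big)du,\qquad M_t=\frac1{\sqrt h}\Big\{1-\exp\Big(-h\int_0^t\beta_{\tilde Z_u}du\Big)\Big\}.$$
Write $V=V_1$ and $M=M_1$. Then $c\le V\le C$ and $|M|\le C$. Given the chain and $X_0=x$, the variable $U_1$ is normal with mean $-xM$ and variance $V$. Hence
$$G_{p,k}(x,i;\theta)=\sum_{2a+b=p}\frac{p!}{2^aa!\,b!}(-x)^b\,\mathbb E_i[V^aM^b;\tilde Z_1=k]. \tag{7}$$
Let $\bar v,\bar m$ be the values of $V,M$ obtained by replacing each $s_i$ by $\pi s$ and each $\beta_i$ by $\pi\beta$.

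**Lemma 5.1.** *The following hold uniformly on $\Theta$.*

1. *For every $p<\infty$, $\|V-\bar v\|_{L^p}+\|M-\bar m\|_{L^p}\le C_p\sqrt\varepsilon$, for any initial regime.*
2. *All moments of $X_0$ are bounded, and the total variation distance between the law of $(X_0,Z_0)$ and $\mathcal N(0,\pi s/(2\pi\beta))\otimes\pi$ tends to zero.*
3. *With probability tending to one, all eigenvalues of the matrices*
$$\Big(\frac1n\sum_{j=1}^nX_{t_{j-1}}^{b+b'}I_{\{Z_{t_{j-1}}=i\}}\Big)_{0\le b,b'\le2N},\qquad i\in S,$$
*exceed a fixed $c>0$.*

*Proof.* Given $f:S\to\mathbb R$, solve $Qg=(\pi f)\mathbf 1-f$ with $\pi g=0$. By Dynkin's formula, $\rho\int_0^t(f(\tilde Z_u)-\pi f)du$ differs by a bounded term from a martingale with bounded jumps. The number of these jumps on $[0,1]$ is dominated by a Poisson variable with mean $C\rho$. The Burkholder–Davis–Gundy inequality gives
$$\Big\|\sup_{t\le1}\Big|\int_0^t(f(\tilde Z_u)-\pi f)\,du\Big|\Big\|_{L^p}\le C_p|f|\sqrt\varepsilon .$$
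Apply this to $f=\beta$ in the exponents, and then to $f=s$ after integration by parts. This proves the first assertion.

Extend the stationary chain to negative times. Given the chain, $X_0$ is centered normal with variance
$$V_\infty=\int_{-\infty}^0s_{Z_t}\exp\Big(-2\int_t^0\beta_{Z_u}du\Big)dt\in[c,C].$$
The tail of this integral is uniformly exponentially small. Since $\lambda_n\to\infty$, the preceding argument on bounded intervals shows that $V_\infty\to\pi s/(2\pi\beta)$ in probability, uniformly on $\Theta$. The second assertion follows.

The same representation bounds the density of $(X_0,Z_0)$ below by a fixed multiple of a Gaussian density. The expectations of the matrices in the third assertion are therefore uniformly positive definite.

To bound their variances, take a stationary copy $(X',Z')$ that is independent of $(X_0,Z_0)$ and driven by the same $w$. Let the chains move independently until they meet, and together afterwards. They meet by time $t/2$ with probability at least $1-e^{-ct}$, and on this event
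$$|X_t-X_t'|\le e^{-ct}|X_{t/2}-X_{t/2}'|.$$
For $f(x,k)=x^bI_{\{k=i\}}$, the moment bounds give $\|f(X_t,Z_t)-f(X'_t,Z'_t)\|_{L^2}\lesssim e^{-ct}$. Thus the autocovariances of $f(X_t,Z_t)$ are $O(e^{-ct})$, and each matrix entry has variance $O(1/(nh))$. ∎

Let $\mathcal P_K$ be the space of polynomials in $(v,m)$ of degree at most $K$, with a fixed norm. We use $K=N$ and $K=2N$. On $\mathcal P_K$, define
$$A_1=\partial_v,\qquad A_2=(1-\sqrt h\,m)\partial_m-2\sqrt h\,v\partial_v,\qquad E=\varepsilon A_1,\qquad F=\eta A_2 .$$
The operators $A_1,A_2$ are bounded uniformly in $h\le1$. On $\mathcal P_K^N$, put
$$H=\Sigma E+BF,\qquad P_t=\exp\{\rho t(Q+H)\}.$$
Since $dV_t=(s_{\tilde Z_t}-2h\beta_{\tilde Z_t}V_t)dt$ and $dM_t=\sqrt h\,\beta_{\tilde Z_t}(1-\sqrt hM_t)dt$, this is the semigroup of $(V_t,M_t,\tilde Z_t)$. Solving these two equations from a general initial point gives, for $f\in\mathcal P_K$,
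$$(P_1)_{ik}f(v,m)=\mathbb E_i\Big[f\big(V+(1-\sqrt hM)^2v,\ M+(1-\sqrt hM)m\big);\ \tilde Z_1=k\Big]. \tag{8}$$

We shall need Lipschitz bounds for remainders, and obtain them by allowing complex parameters. Let $\mathcal U$ be the set of complex $(Q,s,\beta)$ with $Q\mathbf 1=0$ such that $(Q,s)$ is within a small fixed distance of the projection of $\Theta$, and $\sqrt h|\beta|<1+\max_\Theta|\beta|$. On $\mathcal U$, the vector $\pi$ is holomorphic and
$$\|e^{uQ}-\mathbf 1\pi\|\lesssim e^{-cu}\quad(u\ge0),\qquad\|H\|\lesssim\varepsilon,\qquad\sup_{t\le1}\|P_t\|\lesssim1. \tag{9}$$
The last bound follows from the first two by Duhamel's formula.

Define columns $R^{(d)}$ and rows $L^{(d)}$ of operators on $\mathcal P_K$ by $R^{(0)}=\mathbf 1$, $L^{(0)}=\pi$ and, for $d\ge1$,
$$
\begin{aligned}
QR^{(d)}&=-HR^{(d-1)}+\sum_{j=0}^{d-1}R^{(j)}\pi HR^{(d-1-j)},&\pi R^{(d)}&=0,\\
L^{(d)}Q&=-L^{(d-1)}H+\sum_{j=0}^{d-1}L^{(d-1-j)}H\mathbf 1L^{(j)},&L^{(d)}\mathbf 1&=0 .
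\end{aligned}
$$
The right-hand sides are annihilated by $\pi$ and by $\mathbf 1$, respectively, so the solutions exist and are unique. Set
$$R=\sum_{d=0}^NR^{(d)},\quad L=\sum_{d=0}^NL^{(d)},\quad\Lambda=\sum_{d=0}^{N-1}\pi HR^{(d)},\quad\Lambda^\sharp=\sum_{d=0}^{N-1}L^{(d)}H\mathbf 1 .$$
Then $\pi R=L\mathbf 1=I$.

**Lemma 5.2.** *On $\mathcal U$, we have $R=\mathbf 1+O(\varepsilon)$, $L=\pi+O(\varepsilon)$, $\Lambda=O(\varepsilon)$ and*
$$\|(Q+H)R-R\Lambda\|+\|L(Q+H)-\Lambda^\sharp L\|\lesssim\varepsilon^{N+1}. \tag{10}$$
*Moreover,*
$$(R,L,\Lambda)=\sum_{\nu=(a,b),\ |\nu|\le N}\omega_\nu\,(R_\nu,L_\nu,\Lambda_\nu)\,A_2^bA_1^a, \tag{11}$$
*where the columns $R_\nu$, rows $L_\nu$ and scalars $\Lambda_\nu$ do not depend on $K$, and $R_0=\mathbf 1$, $L_0=\pi$. On $\Theta$, the differences $R_\nu-r_\nu$, $L_\nu-l_\nu$ and $\Lambda_\nu-\psi_\nu$, together with their first derivatives in $\theta$, are $O(h\varepsilon)$.*

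*Proof.* The terms $R^{(d)}$ and $L^{(d)}$ are homogeneous of degree $d$ in $H$, hence $O(\varepsilon^d)$. The recursions cancel all terms of degree at most $N$ in (10).

Since $[A_1,A_2]=-2\sqrt hA_1$, we have $EF=(F-2h\varepsilon)E$. A word with $a$ letters $E$ and $b$ letters $F$ therefore equals $F^bE^a$ plus a linear combination of the terms $(h\varepsilon)^jF^{b-j}E^a$, $j\ge1$. These extra terms occur only if $a\ge1$. This gives (11), with coefficients that are polynomial in $h\varepsilon$ and smooth in $\theta$.

Setting $h\varepsilon=0$ in the coefficients amounts to replacing $E,F$ by commuting variables $z_1,z_2$. The recursions then produce the Taylor expansions of $r$, $l$ and $\psi$. ∎

**Lemma 5.3.** *Let $(Q,s,\beta)$ and $(\tilde Q,s,\beta)$ be points of $\mathcal U$ with the same $\pi$. Construct $R,L$ from the first, and let $\tilde P_t=\exp\{\rho t(\tilde Q+H)\}$. For $0\le t\le1$,*
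$$
\begin{aligned}
\|(I-R\pi)\tilde P_t\|&\lesssim e^{-c\rho t}+\varepsilon^{N+1}+\|(\tilde Q-Q)R\|,\\
\|\tilde P_t(I-\mathbf 1L)\|&\lesssim e^{-c\rho t}+\varepsilon^{N+1}+\|L(\tilde Q-Q)\| .
\end{aligned}
$$

*Proof.* Put $Y_t=(I-R\pi)\tilde P_t$ and $J=(\tilde Q+H)R-R\Lambda$. Since $\pi\tilde Q=0$ and $(I-R\pi)R=0$,
$$\frac{d}{dt}Y_t=\rho\tilde QY_t+\rho(I-R\pi)\big(HY_t+J\pi\tilde P_t\big).$$
Both $Y_0$ and the last term are annihilated by $\pi$. Thus (9) gives
$$\|Y_t\|\lesssim e^{-c\rho t}+\int_0^te^{-c\rho(t-u)}\big(\|Y_u\|+\rho\|J\|\big)du .$$
Gronwall's inequality applied to $e^{c\rho t}\|Y_t\|$ yields $\|Y_t\|\lesssim e^{-c\rho t}+\|J\|$. Now use (10).

For the second bound, put $Y_t=\tilde P_t(I-\mathbf 1L)$ and $J=L(\tilde Q+H)-\Lambda^\sharp L$. Then
$$\frac d{dt}Y_t=\rho Y_t\tilde Q+\rho\big(Y_tH+\tilde P_t\mathbf 1J\big)(I-\mathbf 1L).$$
The same argument applies because $(I-\mathbf 1L)\mathbf 1=0$. ∎

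### 5.2. Proof of Theorem 3.1

Take $K=N$. Let $\theta$ belong to a compact set of regular points, and let $\theta'\in\Theta$ be arbitrary. For a function $f$ of the parameter, write $\delta f=f(\theta')-f(\theta)$. Put
$$\gamma=\min(1,\eta/\kappa),\qquad D=|\delta Q|+|\delta s|+\gamma|\delta\beta|,\qquad\Delta=\|\delta P_1\| .$$
By (3), $\gamma\ge\sqrt h$.

#### 5.2.1. Stability

We prove that
$$\kappa D\lesssim\Delta. \tag{12}$$

Each of the four functions
$$e^{\rho Q}-\mathbf 1\pi,\qquad P_1-R\pi P_1,\qquad P_1-P_1\mathbf 1L,\qquad\pi P_1R-e^{\rho\Lambda} \tag{13}$$
is holomorphic and $O(\varepsilon^N)$ on $\mathcal U$. For the first three, this follows from (9) and Lemma 5.3. For the fourth, use (10) and
$$P_1R-Re^{\rho\Lambda}=\rho\int_0^1P_t\{(Q+H)R-R\Lambda\}e^{(1-t)\rho\Lambda}dt .$$
By Cauchy's estimates and the convexity of $\Theta$, the increments of these four functions between $\theta$ and $\theta'$ are bounded by
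$$C\varepsilon^N\big(|\delta Q|+|\delta s|+\sqrt h|\delta\beta|\big)\le C\varepsilon^ND.$$

Put $\Delta'=\Delta+\varepsilon^ND$. Since $P_1$ acts on constant polynomials as $e^{\rho Q}$, the first function in (13) gives $|\delta\pi|\lesssim\Delta'$. Hence $\Phi:=\pi P_1\mathbf 1$ satisfies $\|\delta\Phi\|\lesssim\Delta'$. Also $\Phi=e^{\rho\Lambda}+O(\varepsilon)$ and $\rho\Lambda=O(1)$, so $\Phi$ has a bounded inverse. The second and third functions in (13) control the increments of $P_1\mathbf 1-R\Phi$ and $\pi P_1-\Phi L$. Therefore
$$\|\delta R\|+\|\delta L\|\lesssim\Delta',$$
and the fourth function then gives $\|\delta e^{\rho\Lambda}\|\lesssim\Delta'$.

Next, $\rho\Lambda=(\pi s)A_1+\sqrt h(\pi\beta)A_2+O(\varepsilon)$. The leading operator is triangular in the monomial basis and has real eigenvalues. For large $n$, the operator $\rho\Lambda$ thus lies in a fixed compact set of matrices with spectrum in $\{|\operatorname{Im}z|\le1\}$. On the image of this set under the exponential, the principal logarithm inverts the exponential and is Lipschitz. Hence $\rho\|\delta\Lambda\|\lesssim\Delta'$.

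The value $(A_2^bA_1^af)(0,0)$ equals $\partial_v^a\partial_m^bf(0,0)$ plus derivatives of lower total order with bounded coefficients. Consequently, the coefficients of any linear combination of the $A_2^bA_1^a$, $a+b\le N$, are bounded by a constant times its norm on $\mathcal P_N$. From (11) we get
$$\omega_\nu\big(|\delta R_\nu|+|\delta L_\nu|+\rho|\delta\Lambda_\nu|\big)\lesssim\Delta',\qquad|\nu|\le N .$$

Put $\Gamma=\Delta/\kappa+\varepsilon D$. By (3), $\Delta'/\kappa\le\Gamma$. We also have $h\varepsilon|\delta\theta|\le\varepsilon D$, $\rho\,\omega_{\nu+e_1}=\omega_\nu$ and $\gamma/\eta\le1/\kappa$. The last assertion of Lemma 5.2 now yields
$$|\delta r_\nu|+|\delta l_\nu|+|\delta\psi_\nu|+|\delta\psi_{\nu+e_1}|\lesssim\Gamma\quad(\nu\in\mathcal D_n),\qquad\gamma\big(|\delta r_{e_2}|+|\delta\psi_{e_2}|\big)\lesssim\Gamma. \tag{14}$$

Subtract the identities (4) at $\theta$ from those at $\theta'$, for $\nu\in\mathcal D_n$. Since $\mathcal D_n$ is admissible, (14) covers every Taylor coefficient that appears. It follows that $(\delta Q,\delta\Sigma,\delta B)$ solves (5) at $\theta$, with $\mathcal D=\mathcal D_n$ and with right-hand sides $O(\Gamma)$.

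If $e_2\in\mathcal D_n$, the second regularity condition gives $D\lesssim\Gamma$. The constant is uniform because there are finitely many admissible sets and $\theta$ ranges over a compact set.

If $e_2\notin\mathcal D_n$, then $\delta B$ is absent from the system, and $(r_\nu)_{\nu\in\mathcal D_n}$ is a basis by the first regularity condition. The third line of (5) gives $|\pi\,\delta\Sigma|\lesssim\Gamma$, hence $|\delta s|\lesssim\Gamma$. The first line then gives $|\delta Q|\lesssim\Gamma$. Finally, the identity $\beta=\psi_{e_2}\mathbf 1-Qr_{e_2}$ and (14) give $\gamma|\delta\beta|\lesssim\Gamma$.

In both cases $D\le C(\Delta/\kappa+\varepsilon D)$. Since $\varepsilon\to0$, this proves (12).

#### 5.2.2. Rate of convergence

Let $\mathbf g(\theta)$ be the vector of all coefficients of the polynomials $G_{p,k}(\cdot,i;\theta)$ with $p\le2N$. By (7), its nontrivial entries are fixed nonzero multiples of the moments $\mathbb E_i[V^aM^b;\tilde Z_1=k]$ with $2a+b\le2N$. By (8), the entries of $P_1$ on $\mathcal P_N^N$ are linear combinations of these moments with bounded coefficients not depending on $\theta$. Thus $\Delta\lesssim|\delta\mathbf g|$.

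Expanding the squares, we find
$$\frac1n\{\mathbb H_n(\theta')-\mathbb H_n(\theta)\}=\delta\mathbf g^\top\mathbf A_n\,\delta\mathbf g-2\,\delta\mathbf g^\top\mathbf w_n ,$$
where $\mathbf A_n$ and $\mathbf w_n$ do not depend on $\theta'$. The matrix $\mathbf A_n$ is block diagonal, with the blocks of Lemma 5.1(3). Under $\mathbb P_\theta$, the vector $\mathbf w_n$ is an average of $n$ martingale differences. Their second moments are bounded, because $X_0$ and $U_1$ have bounded moments of all orders. Hence $\mathbf w_n=O_p(n^{-1/2})$ uniformly.

At $\theta'=\hat\theta_n$ the left-hand side is nonpositive. Lemma 5.1(3) then gives $|\delta\mathbf g|\lesssim|\mathbf w_n|$ with probability tending to one. Together with (12), this yields $\sqrt n\,\kappa D=O_p(1)$. Since $\kappa\gamma=\min(\kappa,\eta)$, the theorem follows. ∎

### 5.3. Proof of Proposition 3.2

For $N=2$, no admissible set contains $e_2$, and the assertion follows from (6).

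In general, regularity is an open condition. By (4), the coefficients $r_\nu$ and $l_\nu$ are rational functions of $\theta$ on $\{Q:Q\mathbf 1=0\}\times\mathbb R^{2N}$, defined wherever zero is a simple eigenvalue of $Q$. A rank condition therefore holds almost everywhere as soon as it holds at one such point, which need not lie in $\Theta$.

Fix an admissible set $\mathcal D$. Write $y_i=(s_i,\beta_i)$ and
$$g_i(z)=\frac1{1-z\cdot y_i}=\sum_\nu C_\nu\,y_i^\nu z^\nu,\qquad C_{(a,b)}=\binom{a+b}a .$$
We take $y_N=0$, so that $g_N=1$, and choose $y_1,\dots,y_{N-1}$ generically. In particular, their coordinates are nonzero. We use repeatedly that $k$ distinct monomials evaluated at $k$ generic points form an invertible matrix.

*Step 1: the vectors $r_\nu$, $\nu\in\mathcal D$, form a basis for almost every $\theta$.* Take $q_{iN}=1$ for $i<N$, and let all other off-diagonal rates vanish. Then $\psi=0$ and $r_i(z)=g_i(z)$, so $r_\nu=C_\nu(y_i^\nu)_{i\in S}$. The determinant of these vectors is a nonzero multiple of $\det(y_i^\nu)_{i<N,\ \nu\in\mathcal D\setminus\{0\}}$, which does not vanish. In particular, the first regularity condition holds almost everywhere.

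*Step 2: elimination of $\dot Q$.* Suppose now that $e_2\in\mathcal D$, so that $N\ge3$. Put $\dot y_i=(\dot\Sigma_{ii},\dot B_{ii})$. Compute $l_\mu\dot Qr_\nu$ from each of the first two lines of (5), and subtract. Together with the third line, this gives, for all $\mu,\nu\in\mathcal D$,
$$[z^\nu z'^\mu]\sum_i\dot y_i\cdot(z-z')\,r_i(z)\,l_i(z')=0,\qquad[z^{\nu+e_1}]\sum_i\pi_i\,(\dot y_i\cdot z)\,r_i(z)=0, \tag{15}$$
where brackets denote Taylor coefficients. If (15) forces $\dot y=0$ and the $r_\nu$ form a basis, then (5) also forces $\dot Q=0$. So it remains to find one point at which (15) has only the zero solution.

*Step 3: a limiting system.* For small $t>0$, take
$$q_{12}=1,\qquad q_{N1}=t^2,\qquad q_{iN}=1,\quad q_{Ni}=t\quad(2\le i\le N-1),$$
and let the other off-diagonal rates vanish. Zero is a simple eigenvalue at $t=0$ as well, so $\psi,r,l$ are analytic in $(t,z)$ near the origin. At $t=0$ we have $\psi=0$ and $l=(0,\dots,0,1)$, while $r$ has the components
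$$r^\circ_1=g_1g_2,\qquad r^\circ_i=g_i\quad(i\ge2).$$

Put $d_1=t^2$, $d_N=1$, and $d_i=t$ otherwise. The left eigenvector equations read
$$(1+\psi-z\cdot y_i)\,l_i=d_il_N+I_{\{i=2\}}l_1,\qquad i<N.$$
Hence $l_i/d_i\to g_i$ and $\pi_i/d_i\to1$ as $t\to0$. In the unknowns $c_i=d_i\dot y_i\in\mathbb R^2$, the system (15) therefore converges to
$$[z^\nu z'^\mu]\sum_ic_i\cdot(z-z')\,r_i^\circ(z)\,g_i(z')=0,\qquad[z^{\nu+e_1}]\sum_i(c_i\cdot z)\,r^\circ_i(z)=0 . \tag{16}$$
Injectivity is an open condition, so it suffices to show that (16) forces $c_1=\dots=c_N=0$.

*Step 4: solution of the limiting system.* Interchange $z$ and $z'$ in the first sum of (16), and add the result to the original sum. All terms with $i\ne1$ cancel, leaving
$$c_1\cdot(z-z')\,g_1(z)g_1(z')\{g_2(z)-g_2(z')\}.$$
For $j=1,2$, the coefficient of $z_jz_j'$ is $-2c_{1,j}\,y_{2,j}$. Since $e_1,e_2\in\mathcal D$, we get $c_1=0$.

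Next take $\nu=(a,b)\in\mathcal D$ with $a\ge1$, and $\mu=(0,b')\in\mathcal D$ with $b'\ge1$. The term $i=N$ does not contribute, and the first equation of (16) becomes
$$\frac{aC_\nu}{a+b}\sum_{i=2}^{N-1}y_i^{\nu+\mu-(1,1)}\,(\beta_ic_{i,1}-s_ic_{i,2})=0 .$$
The possible $\nu$ and the possible $\mu$ form two nonempty sets with $N-1$ elements in total. Their sumset has at least $N-2$ elements, as one sees by ordering both sets lexicographically and advancing first one summand and then the other. Thus at least $N-2$ distinct monomials occur, and $\beta_ic_{i,1}=s_ic_{i,2}$ for $2\le i\le N-1$. That is, $c_i=\alpha_iy_i$ for some scalars $\alpha_i$.

Since $(z\cdot y_i)g_i=g_i-1$, the second equation of (16) now gives
$$\sum_{i=2}^{N-1}\alpha_i\,y_i^{\nu+e_1}=0,\qquad\nu\in\mathcal D\setminus\{0\}.$$
Hence all $\alpha_i$ vanish. Finally, the first equation of (16) with $\mu=0$ and $\nu=e_1,e_2$ gives $c_N=0$. ∎

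### 5.4. Proof of Theorem 4.1

#### 5.4.1. A least favorable direction

Take $K=2N$, and construct $R$ and $L$ at $\theta$. Let $\mathcal D_n^\circ$ consist of the first $N-1$ elements of $\mathcal D_n$. Choose a unit row vector $\zeta$ and a unit column vector $\xi$ such that
$$\zeta R_\nu=0,\qquad L_\nu\xi=0\qquad(\nu\in\mathcal D_n^\circ).$$
Since $\omega_\nu\le\kappa$ for all other $\nu$, (11) gives $\|\zeta R\|+\|L\xi\|\lesssim\kappa$. Taking $\nu=0$ gives $\zeta\mathbf 1=\pi\xi=0$.

For $\alpha$ in a fixed interval $[0,\alpha_0]$, the points
$$\theta_\alpha=(Q+\alpha\xi\zeta,\ s,\ \beta)$$
therefore belong to $\Theta$ and have the same $\pi$. Also $|\xi\zeta|=1$. Let $P_t^\alpha$ be the corresponding semigroup. By Lemma 5.3,
$$\|\zeta P_t^\alpha\|+\|P_t^\alpha\xi\|\lesssim e^{-c\rho t}+\kappa .$$
Duhamel's formula and (3) now give, uniformly in $\alpha$,
$$\|\partial_\alpha P_1^\alpha\|=\Big\|\rho\int_0^1P_t^\alpha\,\xi\zeta\,P^\alpha_{1-t}\,dt\Big\|\lesssim\rho e^{-c\rho}+\kappa+\rho\kappa^2\lesssim\kappa. \tag{17}$$

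#### 5.4.2. Fisher information of one transition

Fix $(x,i)$ and work under $\theta_\alpha$. Writing $\phi(\cdot;\mu,v)$ for the normal density, the conditional density of $(U_1,Z_h)$ is
$$f_k(u)=\mathbb E_i[\phi(u;-xM,V);\tilde Z_1=k].$$
We claim that
$$\mathcal I_\alpha(x,i):=\sum_{k\in S}\int\frac{(\partial_\alpha f_k)^2}{f_k}\,du\lesssim(1+|x|)^{8N}\kappa^2. \tag{18}$$

Let $\ell$ be the score in $\alpha$ of the entire path $(\tilde Z_t)_{t\le1}$, given its starting point. Its absolute value is at most a constant times the sum of $\rho$ and the number of jumps. Hence $\|\ell\|_{L^4}\lesssim\rho$. For every bounded functional $\Psi$ of the path, $\partial_\alpha\mathbb E_i[\Psi]=\mathbb E_i[\ell\Psi]$. In particular, (8) and (17) imply
$$\big|\mathbb E_i[\ell\,(V-\bar v)^a(M-\bar m)^b;\tilde Z_1=k]\big|\lesssim\kappa,\qquad a+b\le2N. \tag{19}$$

For an event $\mathcal A$, put $\dot f^{\mathcal A}_k(u)=\mathbb E_i[\ell I_{\mathcal A}\,\phi(u;-xM,V);\tilde Z_1=k]$. The Cauchy–Schwarz inequality gives
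$$\sum_k\int\frac{(\dot f_k^{\mathcal A})^2}{f_k}\,du\le\mathbb E_i[\ell^2I_{\mathcal A}]. \tag{20}$$
In particular, $\mathcal I_\alpha\lesssim\rho^2\le\varepsilon^{-2N}\kappa^2$. This proves (18) when $|x|>\varepsilon^{-1/4}$.

Suppose that $|x|\le\varepsilon^{-1/4}$, and let
$$\mathcal A=\{|V-\bar v|\le\bar v/10,\ \ |x|\,|M-\bar m|\le1\}.$$
By Lemma 5.1(1), $\mathbb P_i(\mathcal A^c)=O(\varepsilon^p)$ for every $p$. Thus, by (20), the contribution of $\dot f_k^{\mathcal A^c}$ to the information is $O(\kappa^2)$. For the same reason, (19) remains true with $\ell I_{\mathcal A}$ in place of $\ell$, and $\mathbb P_i(\mathcal A,\tilde Z_1=k)\ge c$.

Put $\bar u=(u+x\bar m)/\sqrt{\bar v}$. On the rectangle of values $(v,m)$ that defines $\mathcal A$, and for $a+b\le2N+1$,
$$\phi(u;-xm,v)\gtrsim e^{-3\bar u^2/5},\qquad|\partial_v^a\partial_m^b\phi(u;-xm,v)|\lesssim|x|^be^{-2\bar u^2/5}.$$
The first bound gives $f_k(u)\gtrsim e^{-3\bar u^2/5}$.

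In $\dot f_k^{\mathcal A}$, expand $\phi$ about $(\bar v,\bar m)$ to degree $2N$. Bound the polynomial part by (19) and the remainder by Lemma 5.1(1). This gives
$$|\dot f_k^{\mathcal A}(u)|\lesssim(1+|x|)^{2N+1}\big(\kappa+\rho\,\varepsilon^{N+1/2}\big)e^{-2\bar u^2/5}.$$
Here $\rho\,\varepsilon^{N+1/2}\le\kappa$ by (3). Therefore
$$\frac{(\dot f_k^{\mathcal A})^2}{f_k}\lesssim(1+|x|)^{4N+2}\kappa^2e^{-\bar u^2/5},$$
and integration proves (18).

#### 5.4.3. The two-point bound

Let $\mathsf h_j$ be one minus the Hellinger affinity between the transition laws from $(X_{t_{j-1}},Z_{t_{j-1}})$ under $\theta$ and $\theta_\alpha$. Integrating $\partial_\alpha\sqrt{f_k}$ and using (18), we get
$$\mathsf h_j\le\frac\alpha8\int_0^\alpha\mathcal I_{\alpha'}(X_{t_{j-1}},Z_{t_{j-1}})\,d\alpha'\lesssim\alpha^2\kappa^2(1+|X_{t_{j-1}}|)^{8N}.$$

Let $W_j$ be the square root of the likelihood ratio of $\theta_\alpha$ to $\theta$ for the observations up to time $t_j$. Its conditional expectation under $\theta$, given the observations up to $t_{j-1}$, is $W_{j-1}(1-\mathsf h_j)$. By Lemma 5.1(2), $\mathbb E_\theta W_0\to1$ uniformly in $\alpha$, because $\pi$, $s$ and $\beta$ do not depend on $\alpha$. Using $W_{j-1}\le(1+W_{j-1}^2)/2$ and the moment bounds, we obtain
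$$1-\mathbb E_\theta W_n\le o(1)+\frac12\sum_{j=1}^n\big(\mathbb E_\theta\mathsf h_j+\mathbb E_{\theta_\alpha}\mathsf h_j\big)\le o(1)+Cn\alpha^2\kappa^2 .$$

Take $\alpha=2c_1\varphi_n$. The total variation distance between the two laws of the sample is at most $\{2(1-\mathbb E_\theta W_n)\}^{1/2}$, which is below $1/3$ for small $c_1$ and large $n$.

The two generators are at distance $2c_1\varphi_n$, so an estimator cannot be at distance less than $c_1\varphi_n$ from both. Its two error probabilities thus sum to at least $2/3$, and one of them is at least $1/3$. ∎

### 5.5. Proof of Proposition 4.3

By (9), every row of the transition matrix $e^{\rho Q}$ is within $Ce^{-c\rho}$ of $\pi$ in total variation. Coupling one step at a time shows that the law of $(Z_{t_j})_{j=0}^n$ is within $Cne^{-c\rho}$ of $\pi^{\otimes(n+1)}$. This bound tends to zero and applies to both parameter values. ∎
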